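# One Time Scale Suffices: A Short Proof of the CoFact Guarantee under Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

CoFact (Hu et al., 2026) filters the claims of a language model with a conformal threshold that is reweighted by an online density ratio estimate. Its main theorem bounds the gap between the average hallucination rate and a target level $\alpha$. The published proof relies on an imported dynamic regret theorem, covering numbers and a VC inequality. We give an elementary proof in four lemmas, all proved here, by examining the online ensemble at a single time scale. For $T$ rounds, $n$ calibration samples and total drift $V_T$, the gap is $\tilde{\mathcal O}((V_T/T)^{1/3}+T^{-1/2}+n^{-1/2})$ with high probability. This is the rate at which the published proof arrives. The published statement has exponent $2/3$ in place of $1/3$, and we show by a separate counterexample that it is false with that exponent.

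## 1 INTRODUCTION

Conformal prediction can limit how often a language model outputs a false claim (Mohri & Hashimoto, 2024), provided that future prompts resemble the calibration prompts. CoFact (Hu et al., 2026) extends this control to a drifting stream whose labels are never revealed. An ensemble of online learners estimates the current density ratio, and the estimate is used to reweight the calibration scores.

The analysis of CoFact uses ten lemmas. Two are theorems of Zhang et al. (2023): one bounds the dynamic regret of the ensemble, and the other converts that regret into estimation error. Uniform convergence arguments then compare CoFact with an oracle that knows the true ratios. This leads to our question:

> *Can the guarantee be derived directly from the update rules, without dynamic regret or empirical process theory?*

There are two obstacles: (1) the true ratio moves, and (2) the estimated ratio depends on the calibration sample that it reweights. One device handles both. We cut time into blocks of equal length and compare everything in a block with the true distribution at its first round. This reference is fixed, so static regret suffices. It is also nonrandom, so scalar concentration suffices.

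Our contributions are the following.

- **Short Proof:** Theorem 1 is proved from scratch in Appendix B, including the regret bound for the ensemble. Assumptions 3 and 4 of Hu et al. are not needed.
- **Stronger Conclusion:** The same bound holds for the average *absolute* gap between the conditional hallucination probability and $\alpha$.
- **Corrected Exponent:** Equation (19) of Hu et al. displays the drift term $T^{-2/3}V_T^{2/3}$. Their Lemma 10 and the final step of their proof give $T^{-1/3}V_T^{1/3}$. We prove the latter. Proposition 1 refutes the former for the parameters they prescribe.

## 2 RELATED WORK

**Conformal Prediction under Shift** Weighted conformal prediction is due to Tibshirani et al. (2019). Pournaderi & Xiang (2026) study its training-conditional coverage through the weighted empirical distribution function, and observe that estimated weights cost their empirical $L^1$ error. Our Lemma 4 uses the same comparison. Liang et al. (2026) study cumulative absolute coverage gaps under drift, but their methods observe the labels. We know of no proof of the CoFact guarantee other than the original one.

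**Online Learning under Drift** The ensemble comes from Zhang et al. (2023), whose analysis is the closest to ours and also exploits the fact that the comparators minimize expected losses. It combines the online Newton step (Hazan et al., 2007) with Adapt-ML-Prod (Gaillard et al., 2014). Lemma 2 repeats the potential arguments of these two papers, the second in a cruder form. It absorbs the second-order term by curvature, as in Zhang et al. (2022). Lemma 3 uses the online-to-batch argument of Kakade & Tewari (2008). Balancing block length against a variation budget follows Besbes et al. (2015) and Zhang et al. (2018). Wang et al. (2026) give a simple reduction from dynamic to switching regret, using a learner run on surrogate losses. Our contribution is to arrange the classical tools so that no dynamic regret bound is needed.

## 3 PRELIMINARIES

**Conformal Factuality Control** A sample consists of a covariate $Z$ (a prompt, a response and its claims) and the factuality labels $\mathbf W$ of the claims. A filter with threshold $\tau$ keeps the claims whose factuality score is at least $\tau$. The conformity score $U$ is the largest score of a false claim, or a value below all scores if there is none. A false claim therefore survives when $U\ge\tau$.

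**Ties** Hu et al. perturb the conformity scores by independent continuous noise and identify an error with the score exceeding the threshold (see the proof of their Lemma 10). We keep this convention, so $U$ has a continuous distribution function. A two-sided guarantee needs some such convention, since a model that is always right has hallucination rate zero.

## 4 METHODOLOGY

### 4.1 Problem Setup

Fix $T\ge2$ and $\alpha,\delta\in(0,1)$. The calibration samples $(Z_i,\mathbf W_i)$, $i\le n$, have law $\mathcal D_0$. The sample $(Z_{n+t},\mathbf W_{n+t})$ of round $t\in[T]$ has law $\mathcal D_t$. All samples are independent. We write $\mathbb E_t$ for integration against $\mathcal D_t$ and $\hat{\mathbb E}$ for the average over the calibration set.

**Assumption 1** (Covariate Shift). *The law of $\mathbf W$ given $Z$ is the same under $\mathcal D_0,\dots,\mathcal D_T$, and $\mathcal D_t$ has density $r_t^*(Z)$ with respect to $\mathcal D_0$.*

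The total drift is $V_T=\sum_{t=2}^T\|\mathcal D_t-\mathcal D_{t-1}\|_1$, where $\|\mathcal D_t-\mathcal D_s\|_1=\mathbb E_0|r_t^*-r_s^*|$.

### 4.2 The CoFact Procedure

Let $\phi$ be a feature map into $\mathbb R^d$ with $\|\phi\|_2\le R$. Put $\Theta=\{\theta:\|\theta\|_2\le S\}$, $r_\theta=\exp(-\phi^\top\theta)$ and $\beta=e^{SR}$. The loss of round $t$ is the logistic loss

$$\hat L_t(\theta)=\hat{\mathbb E}\log(1+e^{-\phi^\top\theta})+\log(1+e^{\phi(Z_{n+t})^\top\theta}).$$

For each power of two $L\le T$, the nonempty sets $[jL,(j+1)L)\cap[T]$, $j\ge0$, are the *lifetimes of scale $L$*. Each lifetime has an expert that runs the online Newton step. The estimate $\hat\theta_t$ is a weighted average of the active experts, formed before $Z_{n+t}$ is seen. Appendix A gives the updates, which have parameters $\gamma,\lambda,M$.

With $\hat r_t=r_{\hat\theta_t}$, the threshold and the error indicator are

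$$\hat\tau_t=\inf\Big\{v:\ \hat{\mathbb E}[\hat r_t\mathbb 1\{U\le v\}]\ge(1-\alpha)\big(\hat{\mathbb E}\hat r_t+\hat r_t(Z_{n+t})/n\big)\Big\},\qquad \widehat{\mathrm{err}}_t=\mathbb 1\{U_{n+t}\ge\hat\tau_t\},\tag{1}$$

where $\inf\emptyset=\infty$.

### 4.3 Reduction to One Time Scale

On each lifetime the ensemble has logarithmic static regret (Lemma 2). Hence $\hat\theta_t$ stays close, on average, to the true parameter of the lifetime's first round (Lemma 3). This distance controls the error probability (Lemma 4). Summing over the lifetimes of one scale $L$ gives a gap of order

$$L^{-1/2}+LV_T/T+n^{-1/2},$$

and it remains to choose $L$. Equal lengths suffice because we take square roots within each lifetime before summing, so that the drift enters linearly.

## 5 THEORETICAL GUARANTEE

**Assumption 2** (Realizability). *For every $t\in[T]$, $r_t^*=r_{\theta_t^*}$ for some $\theta_t^*\in\Theta$.*

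We call the parameters *admissible* if they are constants with $\gamma\ge2\beta$, $\lambda>0$ and $M\ge4S\sup\|\phi\|_2$. This includes the values $\gamma=3(1+\beta)$ and $\lambda=1$ of Hu et al. Let $\kappa\ge1$ satisfy

$$\big(\mathbb E_0(\phi^\top h)^2\big)^{1/2}\le\kappa\,\mathbb E_0|\phi^\top h|\qquad\text{for all }h\in\mathbb R^d.$$

Such a $\kappa$ always exists, because the $L^1$ and $L^2$ norms are equivalent on a finite-dimensional space of functions. It depends only on $\mathcal D_0$ and $\phi$.

Let $\mathcal F_t$ be generated by the calibration set and the first $t$ test samples, and put $q_t=\mathbb P(\widehat{\mathrm{err}}_t=1\mid\mathcal F_{t-1})$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, let the parameters be admissible, and put $\Lambda=\log(8dT^2/\delta)$. With probability at least $1-\delta$, both $\big|\frac1T\sum_t\widehat{\mathrm{err}}_t-\alpha\big|$ and $\frac1T\sum_t|q_t-\alpha|$ are at most*

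$$C\left[\Big(\frac{\kappa\Lambda V_T}{T}\Big)^{1/3}+\sqrt{\frac\Lambda T}+\sqrt{\frac\Lambda n}\right]=\tilde{\mathcal O}\Big(\max\big\{T^{-\frac13}V_T^{\frac13},T^{-\frac12}\big\}+n^{-\frac12}\Big),\tag{2}$$

*where $C$ depends only on $d,S,R,\gamma,\lambda,M$.*

The bound is uniform over drift sequences and label distributions. The calibration distribution enters only through $\kappa$. A dependence on that distribution is also implicit in the original argument, since the regret bound it imports fails without one (Appendix C.2).

**Proposition 1.** *There is a fixed choice of $\mathcal D_0,\phi,S$, with $d=1$, that has the following property. For every $\alpha$ and all admissible parameters there is $c>0$ such that, for every large power $T$ of $16$ and $n=T^3$, some sequence satisfying Assumptions 1 and 2 has*

$$V_T\le2T^{1/4}\qquad\text{and}\qquad\mathbb E\Big[\frac1T\sum_t\widehat{\mathrm{err}}_t\Big]\ge\alpha+cT^{-0.45}.$$

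The other assumptions of Hu et al. also hold in this example, since it uses their loss and all ratios lie in $[1/\beta,\beta]$. With $\delta=1/T$, their displayed bound would make the expectation at most $\alpha+\tilde{\mathcal O}(T^{-1/2})$. The exponent $2/3$ is therefore false. Theorem 1 is proved in Appendix B, and Proposition 1 in Appendix C.1.

## 6 CONCLUSION

The CoFact guarantee follows from static regret on equal blocks and one scalar concentration inequality. The argument also controls the absolute per-round gaps, and the drift exponent it establishes is $1/3$.

## A OMITTED ALGORITHM DETAILS

We suppress the index of the expert. An expert born in round $s$ starts from any $\mathcal F_{s-1}$-measurable $\theta_s\in\Theta$, such as the latest global model. Its initial state is $A_{s-1}=\lambda\,\mathrm{Id}$, $v_{s-1}=1/T$, $\epsilon_{s-1}=1/2$ and $Q_{s-1}=0$.

**Model aggregation.** The global model $\hat\theta_t$ averages the parameters $\theta_t$ of the active experts, with weights proportional to $\epsilon_{t-1}v_{t-1}$.

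**Expert update.** Let $g_t=\nabla\hat L_t(\theta_t)$, and let $\Pi^A_\Theta$ be the projection onto $\Theta$ in the norm $\|h\|_A=(h^\top Ah)^{1/2}$. Then

$$A_t=A_{t-1}+g_tg_t^\top,\qquad\theta_{t+1}=\Pi_\Theta^{A_t}\big[\theta_t-\gamma A_t^{-1}g_t\big].$$

**Weight update.** With $m_t=\nabla\hat L_t(\hat\theta_t)^\top(\hat\theta_t-\theta_t)/M$ and $Q_t=Q_{t-1}+m_t^2$,

$$\epsilon_t=\min\Big\{\frac12,\sqrt{\frac{\log T}{1+Q_t}}\Big\},\qquad v_t=\big[v_{t-1}(1+\epsilon_{t-1}m_t)\big]^{\epsilon_t/\epsilon_{t-1}}.$$

This is Adapt-ML-Prod, the rule used by Zhang et al. (2023), and we follow its definition in two details. First, the exponent applies to the whole product. The display in Hu et al. leaves $v_{t-1}$ outside it, which we read as a misprint. Second, the rule requires $|m_t|\le1$, which admissibility ensures because $\|\nabla\hat L_t\|_2\le2\sup\|\phi\|_2$. The choice $M=SR$ of Hu et al. is admissible once the upper bound $R$ is taken to be at least $4\sup\|\phi\|_2$.

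## B THEOREM AND PROOF

Below, $C$ denotes a constant that depends only on $d,S,R,\gamma,\lambda,M$ and may change from line to line.

### B.1 Useful Lemmas

The first lemma is a standard form of the inequality of Freedman (1975).

**Lemma 1.** *Let $X_1,\dots,X_N$ be adapted to a filtration, with $|X_t|\le b$. Let $\mu_t$ and $\sigma_t^2$ be the conditional expectations of $X_t$ and $X_t^2$ given the past. For fixed $\eta\in(0,1/b]$, with probability at least $1-2e^{-\Lambda}$,*

$$\Big|\sum_t(X_t-\mu_t)\Big|\le\eta\sum_t\sigma_t^2+\Lambda/\eta.$$

*If all $\sigma_t\le\sigma$ for a constant $\sigma$, the right side may be replaced by $2\sigma\sqrt{N\Lambda}+b\Lambda$.*

*Proof.* Since $e^x\le1+x+x^2$ for $|x|\le1$, the conditional mean of $e^{\pm\eta X_t}$ is at most $\exp(\pm\eta\mu_t+\eta^2\sigma_t^2)$. Hence $\exp(\pm\eta\sum_t(X_t-\mu_t)-\eta^2\sum_t\sigma_t^2)$ has mean at most one, and Markov's inequality applies. For the last claim take $1/\eta=b+\sigma\sqrt{N/\Lambda}$. $\square$

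**Lemma 2.** *For every lifetime $I$ and every $u\in\Theta$, $\ \sum_{t\in I}\big(\hat L_t(\hat\theta_t)-\hat L_t(u)\big)\le C\log T$.*

*Proof.* On $[-SR,SR]$, the function $f(x)=\log(1+e^x)$ has $0<f'\le\beta/(1+\beta)$ and $f''\ge\beta/(1+\beta)^2$. By Cauchy–Schwarz, $(\nabla\hat L_t(\theta)^\top h)^2\le2\beta\,h^\top\nabla^2\hat L_t(\theta')h$ for all $\theta,\theta'\in\Theta$ and all $h$. Taylor's formula then gives

$$\hat L_t(\theta)-\hat L_t(\theta')\le x-\frac{x^2}{4\beta},\qquad\text{where }x=\nabla\hat L_t(\theta)^\top(\theta-\theta').\tag{3}$$

Let $\theta_t$ be the expert with lifetime $I$.

**The expert against $u$.** Put $x_t=g_t^\top(\theta_t-u)$. Projection does not increase the distance to $u$, so

$$\|\theta_{t+1}-u\|_{A_t}^2\le\|\theta_t-u\|_{A_{t-1}}^2+x_t^2-2\gamma x_t+\gamma^2g_t^\top A_t^{-1}g_t.$$

Also $g_t^\top A_t^{-1}g_t=1-\det A_{t-1}/\det A_t\le\log(\det A_t/\det A_{t-1})$. Using (3) and $\gamma\ge2\beta$, and telescoping,

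$$\sum_{t\in I}\big(\hat L_t(\theta_t)-\hat L_t(u)\big)\le\sum_{t\in I}\Big(x_t-\frac{x_t^2}{2\gamma}\Big)\le\frac{2\lambda S^2}{\gamma}+\frac{\gamma d}2\log\Big(1+\frac{4R^2T}\lambda\Big).$$

**The ensemble against the expert.** By the definition of $\hat\theta_t$, the numbers $\epsilon_{t-1}v_{t-1}m_t$ sum to zero over the active experts, of which there are at most $T$. Since $y^\rho\le y+1$ for $y\ge0$ and $\rho\in[0,1]$, an update raises the sum of their potentials $v$ by at most $T$. Births add at most $1$ per round. Thus every potential is at most $2T^2$.

For our expert, $\log(1+y)\ge y-y^2$ on $[-\frac12,\frac12]$ gives

$$\frac{\log v_t}{\epsilon_t}\ge\frac{\log v_{t-1}}{\epsilon_{t-1}}+m_t-\epsilon_{t-1}m_t^2.$$

Because $1+Q_{t-1}\ge Q_t$, we have $\epsilon_{t-1}m_t^2\le2\sqrt{\log T}\,(\sqrt{Q_t}-\sqrt{Q_{t-1}})$. Let $\epsilon$ and $Q$ be the values at the end of $I$. Telescoping yields

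$$\sum_{t\in I}m_t\le2\log T+\frac{\log(2T^2)}{\epsilon}+2\sqrt{Q\log T}\le C\log T+C\sqrt{Q\log T}.$$

By (3) and the AM–GM inequality,

$$\sum_{t\in I}\big(\hat L_t(\hat\theta_t)-\hat L_t(\theta_t)\big)\le M\sum_{t\in I}m_t-\frac{M^2Q}{4\beta}\le C\log T.$$

Adding the two comparisons proves the lemma. $\square$

### B.2 Notation and the Calibration Event

We may assume $\Lambda\le\min\{n,T\}$ and $\kappa V_T\le T$, since otherwise (2) is trivial. Put $\zeta=\sqrt{\Lambda/n}\le1$, and define a seminorm by

$$\|h\|^2=\hat{\mathbb E}(\phi^\top h)^2+\mathbb E_0(\phi^\top h)^2.$$

All ratios lie in $[1/\beta,\beta]$, so the mean value theorem gives

$$\beta^{-1}|\phi^\top(\theta-\theta')|\le|r_\theta-r_{\theta'}|\le\beta|\phi^\top(\theta-\theta')|\qquad(\theta,\theta'\in\Theta).\tag{4}$$

For each $s\in[T]$ we apply Lemma 1 to $T+d$ calibration averages of fixed functions.

First, let $F_s(v)=\mathbb E_0[r_s^*\mathbb 1\{U\le v\}]$. By Assumption 1, this is the distribution function of $U$ under $\mathcal D_s$. Apply the lemma at points where $F_s$ equals $1/T,2/T,\dots,1$, the last being $v=\infty$. Monotonicity between these points gives

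$$\sup_{v\le\infty}\big|\hat{\mathbb E}[r_s^*\mathbb 1\{U\le v\}]-F_s(v)\big|\le3\beta\zeta+1/T.\tag{5}$$

Second, let $\xi_s=(\mathbb E_0-\hat{\mathbb E})[\phi\,r_s^*/(1+r_s^*)]$. Use an orthonormal basis in which $\mathbb E_0\phi\phi^\top$ is diagonal, with entries $\sigma_j^2$. The lemma bounds the $j$-th coordinate of $\xi_s$ in absolute value by $2\sigma_j\zeta+R\zeta^2$. Since $\sum_j\sigma_j|h_j|\le\sqrt d\,\|h\|$,

$$|\xi_s^\top h|\le C\zeta\|h\|+C\zeta^2\qquad\text{whenever }\|h\|_2\le2S.\tag{6}$$

Let $\mathcal E\in\mathcal F_0$ be the event that (5) and (6) hold for all $s$. It fails with probability at most $2(T^2+dT)e^{-\Lambda}$.

### B.3 Proof of Theorem 1

In the next two lemmas, $I$ is a lifetime with first round $s$. We write

$$h_t=\hat\theta_t-\theta_s^*,\qquad\nu_I=\sum_{t\in I,\ t>s}\|\mathcal D_t-\mathcal D_{t-1}\|_1.$$

**Lemma 3.** *On $\mathcal E$, outside an event of probability at most $2e^{-\Lambda}$,*

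$$\sum_{t\in I}\|h_t\|^2\le C\Lambda+C|I|(\kappa\nu_I+\zeta)^2.$$

*Proof.* For $t\in I$, let $\bar L_t(\theta)=\hat{\mathbb E}\log(1+r_\theta)+\mathbb E_t\log(1+1/r_\theta)$. This is the conditional mean of $\hat L_t(\theta)$ given $\mathcal F_{t-1}$. Differentiating,

$$\nabla\bar L_t(\theta_s^*)=\mathbb E_0\Big[\frac{(r_t^*-r_s^*)\,\phi}{1+r_s^*}\Big]+\xi_s.$$

By (4) and the definition of $\kappa$, $\|r_t^*-r_s^*\|_{L^2(\mathcal D_0)}\le\beta^2\kappa\nu_I$. Cauchy–Schwarz and (6) therefore give

$$|\nabla\bar L_t(\theta_s^*)^\top h_t|\le C(\kappa\nu_I+\zeta)\|h_t\|+C\zeta^2.$$

Put $c=1/(4(1+\beta)^2)$. The bound on $f''$ and $r_t^*\ge1/\beta$ give $h^\top\nabla^2\bar L_t\,h\ge4c\|h\|^2$ throughout $\Theta$. Let $X_t=\hat L_t(\hat\theta_t)-\hat L_t(\theta_s^*)$. By Taylor's formula and AM–GM,

$$\mathbb E[X_t\mid\mathcal F_{t-1}]\ge\nabla\bar L_t(\theta_s^*)^\top h_t+2c\|h_t\|^2\ge c\|h_t\|^2-C(\kappa\nu_I+\zeta)^2.$$

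Since $f$ is $1$-Lipschitz, $|X_t|\le\hat{\mathbb E}|\phi^\top h_t|+|\phi(Z_{n+t})^\top h_t|\le4SR$. As $r_t^*\le\beta$, this also gives $\mathbb E[X_t^2\mid\mathcal F_{t-1}]\le2\beta\|h_t\|^2$. Lemma 1 with $\eta=\min\{1/(4SR),\,c/(4\beta)\}$ yields

$$\sum_{t\in I}X_t\ge\frac c2\sum_{t\in I}\|h_t\|^2-C|I|(\kappa\nu_I+\zeta)^2-C\Lambda.$$

By Lemma 2, the left side is at most $C\Lambda$. $\square$

**Lemma 4.** *On $\mathcal E$, every $t\in I$ satisfies $|q_t-\alpha|\le C(\|h_t\|+\zeta+1/T)+\nu_I$.*

*Proof.* Let $G(v)=\hat{\mathbb E}[\hat r_t\mathbb 1\{U\le v\}]$. By (4) and (5), $\sup_v|G(v)-F_s(v)|\le w$, where $w=\beta\|h_t\|+3\beta\zeta+1/T$. By (1), an error occurs exactly when

$$G(U_{n+t})\ge(1-\alpha)\big(G(\infty)+\hat r_t(Z_{n+t})/n\big).$$

The left side is within $w$ of $F_s(U_{n+t})$, and the right side is within $w+\beta/n$ of $1-\alpha$. With $w'=2w+\beta/n$, it follows that

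$$\mathbb 1\{F_s(U_{n+t})\ge1-\alpha+w'\}\le\widehat{\mathrm{err}}_t\le\mathbb 1\{F_s(U_{n+t})\ge1-\alpha-w'\}.$$

Here $w'$ is $\mathcal F_{t-1}$-measurable, and $U_{n+t}$ is independent of $\mathcal F_{t-1}$. Under $\mathcal D_s$, the variable $F_s(U)$ is uniform on $[0,1]$. Passing to $\mathcal D_t$ changes any probability by at most $\nu_I$. Hence $|q_t-\alpha|\le w'+\nu_I$, and $1/n\le\zeta$ finishes the proof. $\square$

*Proof of Theorem 1.* Let $L$ be the largest power of two not exceeding $\min\{T,(T\sqrt\Lambda/(\kappa V_T))^{2/3}\}$, where the second entry is $\infty$ if $V_T=0$. For each lifetime $I$ of scale $L$, Lemmas 3 and 4 and Cauchy–Schwarz give

$$\sum_{t\in I}|q_t-\alpha|\le C\big(\sqrt{L\Lambda}+L\kappa\nu_I+L\zeta\big).$$

These lifetimes partition $[T]$, there are at most $\min\{T,2T/L\}$ of them, and $\sum_I\nu_I\le V_T$. Therefore

$$\frac1T\sum_{t=1}^T|q_t-\alpha|\le C\Big(\sqrt{\frac\Lambda L}+\frac{\kappa LV_T}T+\zeta\Big),$$

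which has the form (2) by the choice of $L$. A last application of Lemma 1, with $b=\sigma=1$, gives $\big|\frac1T\sum_t(\widehat{\mathrm{err}}_t-q_t)\big|\le3\sqrt{\Lambda/T}$. The total failure probability is at most $2(T^2+dT+T+1)e^{-\Lambda}\le\delta$. $\square$

## C COUNTEREXAMPLES

This appendix is not used in the proof of Theorem 1. Here $T$ is a large power of $16$, $n=T^3$ and $\delta=1/T$. The constants $c,C>0$ do not depend on $T$.

### C.1 Proof of Proposition 1

We arrange that estimation errors can only raise the hallucination rate. We then show that noise and drift keep the estimate away from a true parameter on the boundary of $\Theta$.

**The instance.** Let $S>0$ be a small absolute constant. Under $\mathcal D_0$, let $\phi$ take the values $x\in\{\pm1,\pm3\}$ with probabilities $\pi(x)\propto e^{Sx/2}$. Since $\pi(x)e^{-Sx}=\pi(-x)$, both $r_0$ and $r_S$ are density ratios. Put $L=T^{3/4}$. Let $\theta_t^*=0$ when $\lfloor t/L\rfloor$ is even, and $\theta_t^*=S$ when it is odd. Then $V_T\le2T^{1/4}$.

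By matching coefficients, for a small $c_0>0$ we can choose $\chi(x)\in[-1,1]$ so that

$$\sum_x\pi(x)\chi(x)e^{-\theta x}=c_0e^{-3\theta}(e^{2\theta}-1)^2(e^{2S}-e^{2\theta})\qquad\text{for all }\theta.$$

Each response has one claim, which is false. Given $\phi=x$, its score $U\in[0,1]$ has distribution function $v+\chi(x)v(1-v)$. After reweighting by $r_\theta$ and normalizing, the distribution function of $U$ is

$$\Phi_\theta(v)=v+\Delta(\theta)v(1-v),\qquad\Delta(\theta)=\mathbb E_0[r_\theta\chi(\phi)]/\mathbb E_0r_\theta.$$

On $\Theta$ we have $c\theta^2(S-\theta)\le\Delta(\theta)\le1$. Also $\Delta(0)=\Delta(S)=0$, so $U_{n+t}$ is uniform in every round.

By the grid argument used for (5), with probability at least $1-1/T$ the calibration frequencies of all events $\{\phi=x,\,U\le v\}$ are accurate to $C/T$. We work on this event. An error then occurs whenever $U_{n+t}\ge v$, where $v$ solves $\Phi_{\hat\theta_t}(v)=1-\alpha+C/T$. Since $v\le\Phi_\theta(v)\le2v$, this solution is bounded away from $0$ and $1$. Thus

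$$q_t\ge1-v\ge\alpha+c\,\hat\theta_t^2(S-\hat\theta_t)-C/T.\tag{7}$$

Call a round *late* if it is odd and lies in the second half of a scale-$L$ lifetime with true parameter $S$. There are $T/8$ late rounds. We claim that each of them satisfies

$$S-\hat\theta_t\ge cT^{-0.45}\quad\text{with probability at least }c.\tag{8}$$

By Lemma 3 with $\nu_I=0$, the expected number of late rounds with $\hat\theta_t<S/2$ is $O(T^{1/4}\log T)$. Given (8), averaging (7) therefore proves the proposition. It remains to prove (8) for a fixed late round $t$.

**The dynamics of an expert.** Put $y_\tau=S-\theta_\tau$. Then $y_{\tau+1}$ is $y_\tau+\gamma g_\tau/A_\tau$ clipped to $[0,2S]$. We have $g_\tau=\phi(Z_{n+\tau})/2+O(S+1/T)$, with an absolute implied constant. For small $S$, it follows that $\frac14\le|g_\tau|\le2$ and that $g_\tau$ has the sign of $\phi(Z_{n+\tau})$. Comparing with the gradient at $S$,

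$$g_\tau\ge\omega_\tau-Cy_\tau-C/T,\qquad\omega_\tau=\frac{\phi(Z_{n+\tau})}{1+r_S(Z_{n+\tau})}-\mathbb E_0\frac{\phi\,r_S}{1+r_S}.$$

The $\omega_\tau$ are bounded, independent and common to all experts. They too have the sign of $\phi(Z_{n+\tau})$. When $\theta_\tau^*=S$, they have mean zero and a fixed positive variance. When $\theta_\tau^*=0$, their mean is $\mathbb E_0[\phi\tanh(S\phi/2)]>0$.

**An event of constant probability.** Let $B_k=\omega_{t-1}+\dots+\omega_{t-k}$, with $B_0=0$. Let $k_3\in[L,2L]$ be the distance from $t$ to the start of the preceding scale-$L$ lifetime. We use three windows, each for a range of expert ages.

| $i$ | window $k_i$ | height $b_i$ | ages |
|---|---|---|---|
| 1 | $\lfloor T^{0.4}\rfloor$ | $T^{0.2}$ | $(T^{0.45},T^{0.65}]$ |
| 2 | $\lfloor T^{0.64}\rfloor$ | $T^{0.32}$ | $(T^{0.65},T^{0.77}]$ |
| 3 | $k_3$ | $T^{0.55}$ | $(T^{0.77},T]$ |

The events $B_1>0$, $B_{k_1}-B_1\ge b_1$ and $B_{k_2}-B_{k_1}\ge b_2$ are independent. Their probabilities are bounded below, the last two by the central limit theorem. By Hoeffding's inequality, with probability $1-o(1)$ we also have $B_{k_3}\ge b_3$ and $B_j\ge-\sqrt j\log T$ for all $j<t$. So, with probability at least $c$,

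$$B_1>0,\qquad B_{k_i}\ge b_i\ \ (i=1,2,3),\qquad B_j\ge-\sqrt j\log T\ \ (j<t).\tag{9}$$

**Every updated expert stays away from $S$.** Assume (9), and consider an expert that has made $a\ge1$ updates before round $t$. Then $A_{t-1}\le Ca$. If $a\le T^{0.45}$, then $g_{t-1}\ge\frac14$ gives $y_t\ge c/a\ge cT^{-0.45}$.

Otherwise take the pair $(k,b)$ for age $a$ from the table. In each case,

$$\sqrt k\le b\le k\le2aT^{-0.01},\qquad b/a\ge T^{-0.45}.$$

Put $H=\gamma b(1+\log T)$ and $Y_\tau=\min\{H,A_{\tau-1}y_\tau\}$. For $t-k\le\tau<t$ we have $A_\tau\ge A_{\tau-1}\ge a/32$. Hence $2SA_\tau>H$, and

$$A_\tau y_\tau+\gamma g_\tau\ge(1-C/a)A_{\tau-1}y_\tau+\gamma\omega_\tau-C/T\ge Y_\tau+\gamma\omega_\tau-CH/a.$$

It follows that $Y_{\tau+1}\ge\min\{H,\ Y_\tau+\gamma\omega_\tau-CH/a\}$. Sum this from the last round in $[t-k,t]$ at which $Y=H$, or from $t-k$ if there is none. By (9),

$$Y_t\ge\min\{H-\gamma\sqrt k\log T,\ \gamma B_k\}-CHk/a\ge\gamma b-o(b).$$

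Thus $y_t\ge cb/a\ge cT^{-0.45}$ in this case too.

**Aggregation.** Since $t$ is odd, the only expert without an update is that of scale $1$. Its unnormalized weight is $1/(2T)$. The expert of scale $2$ has made one update and has weight at least $1/(4T)$. The updated experts therefore carry at least a third of the total weight, and (8) follows. $\square$

### C.2 Dependence on the Calibration Distribution

Lemma 4 of Hu et al. bounds $\sum_t(\bar L_t(\hat\theta_t)-\bar L_t(\theta_t^*))$ by $\tilde{\mathcal O}(\max\{T^{1/3}V_T^{2/3},1\}+T/n)$. We show that its constant cannot be uniform in $\mathcal D_0$.

Let $p=T^{-1/4}$ and $\phi\in\{0,\pm1\}$, with $\mathcal D_0(\phi=\pm1)=pe^{\pm S/2}$. Redraw $\theta_t^*$ uniformly from $\{0,S\}$ every $1/p$ rounds. Then $V_T\le Cp^2T=CT^{1/2}$, so the stated bound is $\tilde{\mathcal O}(T^{2/3})$.

With probability at least $c$, the same for both parameter values, a stretch of $1/p$ rounds contains only samples with $\phi=0$. These carry no information about the parameter. Every estimator therefore has $\mathbb E(\hat\theta_t-\theta_t^*)^2\ge c$. The population excess loss is at least $cp(\hat\theta_t-\theta_t^*)^2$, and replacing $\mathbb E_0$ by $\hat{\mathbb E}$ changes the expected total by $O(T/\sqrt n)=o(1)$. Some fixed sequence thus has expected regret at least $cT^{3/4}$, which exceeds $\tilde{\mathcal O}(T^{2/3})$.

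## D LIMITATIONS AND FUTURE WORK

Like the original result, Theorem 1 requires a correctly specified ratio model and scores without ties. Proposition 1 excludes the exponent $2/3$ for every constant admissible tuning. It does not treat tunings that vary with $T$, and it does not show that $1/3$ is sharp for the signed gap. The exact exponent and the best dependence on $\kappa$ remain open.
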